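\documentclass{amsart}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Exact finite-dimensional inference with possibility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Normal possibility functions are preserved by Bayes' rule and by the summation of independently described uncertain variables, which is why possibility theory has a Kalman filter. We ask which other finite-dimensional, translation-invariant families have both properties, and we classify the log-concave ones in every dimension. In suitable linear coordinates, each is contained in a product of families of three kinds: normal possibility functions, indicators of polytopes with a monotypic set of normals, and multivariate exponential possibility functions indexed by series-parallel networks. Conversely, every such product has both properties. No smoothness and no polyhedral structure are assumed. We also show, without log-concavity, that continuous solutions are normal, and we characterise the linear dynamics that preserve a non-normal log-concave family.
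\end{abstract}

\maketitle

\section{Formulation}

Recursive inference about an evolving quantity alternates between two operations. An uncertain increment is added to the state, and the result is combined with an observation through Bayes' rule. Each operation usually makes the description of the state more complex, so that approximations become necessary. The exceptions, of which the Kalman filter is the best known, rely on a finite-dimensional family of descriptions that both operations preserve.

\citet{HCD19} develop statistical inference for outer probability measures of the form $\bar P(A)=\sup_{x\in A}f(x)$, where the \emph{possibility function} $f\ge0$ has supremum $1$. In their framework the two operations are
\begin{equation}
\label{eq:ops}
(f\boxplus g)(z)=\sup_{x}f(x)g(z-x)
\qquad\text{and}\qquad
f\odot g=\frac{fg}{\sup fg}.
\end{equation}
The first describes the sum of two uncertain variables independently described by $f$ and $g$. The second is the posterior for the prior $f$ and the likelihood $g$. These authors observe that conjugate priors carry over from probability theory, that sums are simpler to handle than in that theory, and that normal possibility functions lead to a Kalman filter. Since $\odot$ is essentially the probabilistic operation whereas $\boxplus$ is not a convolution, the two theories need not admit the same closed-form calculations. This article asks which ones possibility theory admits.

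\subsection{Proposed approach}

All possibility functions below are defined on $\R^d$, are upper semi-continuous, tend to $0$ at infinity and are positive on some non-empty open set.

\begin{defn}
\label{def:exact}
A non-empty family $\cF$ of possibility functions is \emph{exact} if
\begin{enumerate}[label=(\roman*),nosep]
\item \label{it:transl} it contains the translates of its members,
\item $f\boxplus g\in\cF$ for all $f,g\in\cF$,
\item \label{it:bayes} $f\odot g\in\cF$ for all $f,g\in\cF$ such that $fg>0$ on a non-empty open set, and
\item \label{it:dim} it is contained in the image of a continuous injection $\Lambda\to L^1_{\mathrm{loc}}(\R^d)$, for some $m$ and some $\sigma$-compact set $\Lambda\subseteq\R^m$.
\end{enumerate}
\end{defn}

Condition~\ref{it:dim} asks for a continuous and identifiable parametrisation. The definition has the following meaning. Consider a state $\bm x_k=\bm x_{k-1}+\bm w_k$ observed through a location likelihood $h(x_k-y_k)$. If $h$ and the possibility functions describing $\bm x_0$ and the increments $\bm w_k$ are chosen freely in an exact family, then $m$ numbers represent the posterior without error at all times, provided that each observation is compatible with the prediction in the sense of~\ref{it:bayes}. Our objective is to classify exact families. We mainly consider log-concave functions, as \citet{HCD19} do for their central limit theorem and their frequentist-type guarantees.

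\subsection{Finite-dimensional and set-membership filters}

The closest work is that of \citet{HB18}, who derive the Kalman recursion for normal possibility functions and mention indicator functions as another convenient class. After taking logarithms, their recursion is a discrete-time form of the minimum-energy filter of \citet{Mor68}. Exponential families of possibility functions are studied by \citet{SWHC25}. In probability theory, finite-dimensional filters in discrete time are related to exponential families by \citet{Saw81}, and sufficient conditions for their existence are given by \citet{RS01}. Location families with finite-dimensional sufficient statistics were determined by \citet{Dyn51} and \citet{Fer62}, and Lemma~\ref{lem:span} adapts their idea.

For indicator functions, the operations \eqref{eq:ops} are the Minkowski sum and the intersection. This is the setting of set-membership filtering, where outer approximations are used to limit the complexity \citep{Sch68,BR71}. For a finite set of facet normals fixed in advance, the relevant geometry is that of the monotypic polytopes of \citet{MSS74}; see also \citet{Bui22}, and \citet{Str17} for closure under Minkowski addition. We claim no novelty for the normal and polytope families below. To the best of our knowledge, the network families are new, and the completeness of such a list has not been considered before.

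\subsection{Structure and contributions}

\begin{enumerate}[label=\arabic*),wide,nosep]
\item Section~\ref{sec:families} describes three kinds of exact families together with their recursions. The third kind attaches multivariate exponential possibility functions to series-parallel networks.
\item Section~\ref{sec:classification} contains the main result, Theorem~\ref{thm:main}: in any dimension, these three kinds and their products contain all log-concave exact families.
\item The same section treats continuous families without any shape constraint, and gives a necessary and sufficient condition for a linear dynamical model to preserve a non-normal log-concave exact family.
\end{enumerate}
All proofs are given in the appendix.

\subsection{Notations}

The set of non-negative combinations of the elements of $U$ is $\pos U$. Linear forms are identified with vectors when convenient. A \emph{circuit} is a minimal linearly dependent set. Recurring symbols are listed in Table~\ref{tbl:notations}.

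\begin{table}[ht]
\caption{Main symbols}
\label{tbl:notations}
\begin{tabular}{r|l}
Symbol & Meaning\\
\hline
$\boxplus$, $\odot$ & Summation and Bayes' rule, see \eqref{eq:ops}\\
$\overline{\mathrm N}(\mu,\Sigma)$ & Normal possibility function\\
$P(b)$ & Polyhedron with offsets $b$, see \eqref{eq:poly}\\
$\overline{\mathrm E}_G(b,\lambda)$ & Exponential possibility function of a network, see \eqref{eq:network}\\
$c\ic c'$, $c^*$ & Infimal convolution and convex conjugate
\end{tabular}
\end{table}

\section{Exact families of possibility functions}
\label{sec:families}

\paragraph{Normal families.}
The \emph{normal family} consists of the functions
$$
\overline{\mathrm N}(x;\mu,\Sigma)=\exp\Big(-\frac12(x-\mu)^{\top}\Sigma^{-1}(x-\mu)\Big)
$$
with $\Sigma$ positive definite. The pairs $(\mu,\Sigma)$ add under $\boxplus$, and the pairs $(\Sigma^{-1}\mu,\Sigma^{-1})$ add under $\odot$.

\paragraph{Polytope families.}
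Let $U$ be a finite set of non-zero linear forms, no two of which are positively proportional. A \emph{$U$-polyhedron} is a set with non-empty interior of the form
\begin{equation}
\label{eq:poly}
P(b)=\{x: u(x)\ge b_u\text{ for all }u\in U\},\qquad b\in\R^U.
\end{equation}
The offsets $b$ are \emph{tight} if $b_u=\min_{P(b)}u$ for all $u\in U$. A circuit of $U$ carries a linear relation that is unique up to scale, which can be written
$$
\sum_{u\in Z^+}\alpha_uu=\sum_{u\in Z^-}\alpha_uu,\qquad\alpha_u>0,
$$
for a partition $Z^+\cup Z^-$ of the circuit. When both parts are non-empty, we call the common value a \emph{Radon vector}. We say that $U$ is \emph{monotypic} if each of its Radon vectors is a positive multiple of an element of $U$. For the normals of a polytope this restates condition M3$'$ of \citet{MSS74}, but only the definition just given will be used.

A \emph{polytope family} consists of the indicators of all $U$-polyhedra, for a monotypic set $U$ such that $\pos U$ is the whole dual space. Boxes and the positive homothets of a simplex are examples. In dimension at most $2$ every $U$ is monotypic, since a circuit has at most three elements.

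\paragraph{Network families.}
A \emph{series-parallel network} is a directed graph with a source $\src$ and a sink $\snk$, built recursively from the single edge $\src\to\snk$. Two networks are composed in series by identifying the sink of the first with the source of the second, and in parallel by identifying their sources and identifying their sinks. We call the network \emph{saturated} if it has no multiple edges and if $i\to j$ is an edge whenever two distinct, internally disjoint directed paths lead from $i$ to $j$.

For a saturated network $G$, consider the vectors $x$ indexed by the vertices, with $x_{\src}=0$. Let $U_G$ be the set of the forms $x_j-x_i$, where $i\to j$ ranges over the edges. The \emph{network family} of $G$ consists of the functions
\begin{equation}
\label{eq:network}
\overline{\mathrm E}_G(x;b,\lambda)=\exp\big(-\lambda(x_{\snk}-\tau(b))\big)\prod_{i\to j}\bm 1\{x_j-x_i\ge b_{ij}\},\qquad\lambda>0,
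\end{equation}
where $\tau(b)=\min_{P(b)}x_{\snk}$ is the largest sum of offsets along a directed path from $\src$ to $\snk$. One can read $x_i$ as the date of a milestone in a project and $b_{ij}$ as the minimal duration of a task. The credibility of a schedule then decays exponentially with its delay relative to the critical path.

\paragraph{Products.}
Given families $\cF_1,\dots,\cF_r$ on spaces $X_1,\dots,X_r$ and a linear isomorphism $x\mapsto(x^1,\dots,x^r)$ from $\R^d$ to $X_1\times\dots\times X_r$, the \emph{product family} consists of the functions $x\mapsto\prod_jf_j(x^j)$ with $f_j\in\cF_j$. In other words, the blocks $x^j$ are independently described.

\begin{prop}
\label{prop:exact}
Every product of normal, polytope and network families is exact. In a network family, for tight offsets $b$ and $b'$,
\begin{align*}
\overline{\mathrm E}_G(b,\lambda)\boxplus\overline{\mathrm E}_G(b',\lambda')&=\overline{\mathrm E}_G\big(b+b',\min(\lambda,\lambda')\big),\\
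\overline{\mathrm E}_G(b,\lambda)\odot\overline{\mathrm E}_G(b',\lambda')&=\overline{\mathrm E}_G\big(\max(b,b'),\lambda+\lambda'\big),
\end{align*}
where the maximum is component-wise. The offsets of a polytope family obey the same rules.
\end{prop}

The offsets $\max(b,b')$ may have to be made tight again before the next summation, as in the following example.

\begin{example}
\label{ex:triangle}
Let $G$ have the edges $\src\to i$, $i\to\snk$ and $\src\to\snk$. In the coordinates $z_1=x_i$ and $z_2=x_{\snk}-x_i$, its family consists of the functions
$$
e^{-\lambda(z_1+z_2-b_3)}\,\bm 1\{z_1\ge b_1,\ z_2\ge b_2,\ z_1+z_2\ge b_3\},\qquad b_3\ge b_1+b_2.
$$
Under $\boxplus$ the offsets add and the smaller rate is kept. Under $\odot$ the rates add, the larger offsets are kept, and $b_3$ is then replaced by $\max(b_3,b_1+b_2)$. When $b_3>b_1+b_2$ the support is a truncated quadrant, so the function does not factorise in any linear coordinates.
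\end{example}

\begin{remark}
Polytope and network families owe their exactness to the supremum in \eqref{eq:ops}. Their members can be renormalised into probability densities, but the convolution of two such densities is continuous and therefore leaves the family.
\end{remark}

\section{Classification of exact families}
\label{sec:classification}

\subsection{Log-concave families}

Definition~\ref{def:exact} makes no reference to quadratic forms, polyhedra or graphs. The next result shows that they are nevertheless forced.

\begin{thm}
\label{thm:main}
Every exact family of log-concave possibility functions on $\R^d$ is contained in a product of normal, polytope and network families.
\end{thm}

With Proposition~\ref{prop:exact}, this gives an equivalence: a log-concave family satisfying \ref{it:transl}--\ref{it:bayes} is finite-dimensional in the sense of \ref{it:dim} if and only if it lies in such a product. The coordinates, the normals and the networks are common to all the members of the family.

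For $d=1$ there are three cases: normal possibility functions, indicators of intervals, and shifted exponentials on half-lines of a fixed orientation. These are the three shapes that \citet{HCD19} obtain as limits, respectively in their central limit theorem, in their law of large numbers, and for the likelihood ratio statistic, whose limit $\overline\chi^2(0,\beta)$ is exponential. For $d=2$, the only additions to products of these are the bivariate normal family, polygons with normals in a fixed finite set, and Example~\ref{ex:triangle}.

The theorem also shows that hard constraints and quadratic losses can be combined exactly only on separate blocks of coordinates. For instance, no log-concave exact family on $\R$ contains a truncated normal possibility function. The same holds for $e^{-|x|}$, for the gamma and beta possibility functions with positive parameters, and, when $d\ge2$, for the indicator of an ellipsoid.

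\subsection{Continuous families}

The non-normal functions in Theorem~\ref{thm:main} are all discontinuous. Giving up log-concavity does not produce continuous ones.

\begin{thm}
\label{thm:continuous}
Every exact family of continuous possibility functions on $\R^d$ is contained in the normal family.
\end{thm}

\subsection{Linear dynamics}

For the model $\bm x_k=F\bm x_{k-1}+\bm w_k$ with $F$ an invertible matrix, the family should also be \emph{$F$-invariant}, meaning that it contains $f\circ F^{-1}$ whenever it contains $f$. The normal family always has this property.

\begin{cor}
\label{cor:dynamics}
There is an $F$-invariant exact family of log-concave possibility functions with a non-normal member if and only if the complex Jordan form of $F$ has a block of size one whose eigenvalue has argument in $\pi\mathbb Q$.
\end{cor}

\begin{example}
For the nearly-constant velocity model $F=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, only normal possibility functions remain. For a damped rotation of the plane, a non-normal family exists exactly when the angle is a rational multiple of $\pi$.
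\end{example}

\section{Conclusion}

Within log-concave possibility functions, exact finite-dimensional calculation with sums and Bayes' rule is built from three components: the Kalman recursion, set-membership calculations with monotypic normals, and a recursion on series-parallel networks. Only the first is available for continuous functions.

Two questions lie outside these results. We have not classified families that are neither log-concave nor continuous. We have also required the prior, the increments and the likelihood to range over one family, and a single model whose ingredients are tuned to each other might have a finite-dimensional filter without meeting this requirement.

\begin{thebibliography}{99}
\bibitem[Bertsekas and Rhodes(1971)]{BR71} D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans. Automat. Control}, 16:117--128, 1971.
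\bibitem[Brylawski(1971)]{Bry71} T.~H. Brylawski. A combinatorial model for series-parallel networks. \emph{Trans. Amer. Math. Soc.}, 154:1--22, 1971.
\bibitem[Brylawski and Lucas(1976)]{BL76} T.~H. Brylawski and D. Lucas. Uniquely representable combinatorial geometries. In \emph{Teorie Combinatorie (Rome, 1973)}, pages 83--104, 1976.
\bibitem[Bui(2022)]{Bui22} V. Bui. Every generating polytope is strongly monotypic. arXiv:2210.07690, 2022.
\bibitem[Crapo(1967)]{Cra67} H.~H. Crapo. A higher invariant for matroids. \emph{J. Combin. Theory}, 2:406--417, 1967.
\bibitem[Duffin(1965)]{Duf65} R.~J. Duffin. Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318, 1965.
\bibitem[Dynkin(1951)]{Dyn51} E.~B. Dynkin. Necessary and sufficient statistics for a family of probability distributions. \emph{Uspekhi Mat. Nauk}, 6(1):68--90, 1951.
\bibitem[Ferguson(1962)]{Fer62} T.~S. Ferguson. Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.}, 33:986--1001, 1962.
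\bibitem[Greene and Zaslavsky(1983)]{GZ83} C. Greene and T. Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. \emph{Trans. Amer. Math. Soc.}, 280:97--126, 1983.
\bibitem[Houssineau and Bishop(2018)]{HB18} J. Houssineau and A.~N. Bishop. Smoothing and filtering with a class of outer measures. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6:845--866, 2018.
\bibitem[Houssineau et~al.(2019)]{HCD19} J. Houssineau, N.~K. Chada and E. Delande. Elements of asymptotic theory with outer probability measures. arXiv:1908.04331, 2019.
\bibitem[McMullen et~al.(1974)]{MSS74} P. McMullen, R. Schneider and G.~C. Shephard. Monotypic polytopes and their intersection properties. \emph{Geom. Dedicata}, 3:99--129, 1974.
\bibitem[Mortensen(1968)]{Mor68} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.
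\bibitem[Ocone(1981)]{Oco81} D. Ocone. Finite dimensional estimation algebras in nonlinear filtering. In \emph{Stochastic Systems: The Mathematics of Filtering and Identification and Applications}. Reidel, 1981.
\bibitem[Oxley(2011)]{Oxl11} J. Oxley. \emph{Matroid Theory}. Oxford University Press, 2nd edition, 2011.
\bibitem[Rockafellar(1970)]{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Runggaldier and Spizzichino(2001)]{RS01} W.~J. Runggaldier and F. Spizzichino. Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach. \emph{Bernoulli}, 7:211--221, 2001.
\bibitem[Sawitzki(1981)]{Saw81} G. Sawitzki. Finite dimensional filter systems in discrete time. \emph{Stochastics}, 5:107--114, 1981.
\bibitem[Schweppe(1968)]{Sch68} F.~C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automat. Control}, 13:22--28, 1968.
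\bibitem[Singh et~al.(2025)]{SWHC25} J. Singh, S. Wongso, J. Houssineau and B.-E. Ch\'erief-Abdellatif. Maxitive Donsker--Varadhan formulation for possibilistic variational inference. arXiv:2511.21223, 2025.
\bibitem[Stroi\'nski(2017)]{Str17} T. Stroi\'nski. Classes of convex polyhedra closed under Minkowski addition. \emph{Bull. Soc. Sci. Lett. \L\'od\'z, S\'er. Rech. D\'eform.}, 67(2):43--60, 2017.
\bibitem[Zaslavsky(1975)]{Zas75} T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Mem. Amer. Math. Soc.}, 154, 1975.
\end{thebibliography}

\appendix

\section{Additional results and proofs for Section~\ref{sec:families}}

Three properties of a series-parallel network follow by induction on its construction. Every edge lies on a directed path from $\src$ to $\snk$. Every simple path from $\src$ to $\snk$ in the underlying undirected graph is directed. Every cycle of that graph consists of two internally disjoint directed paths from some vertex $i$ to some vertex $j$.

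For a network without multiple edges, the bases in $U_G$ are the spanning trees and the circuits are the cycles. The cycle just described has the Radon vector $x_j-x_i$. Hence
\begin{equation}
\label{eq:saturated}
U_G\text{ is monotypic}\iff G\text{ is saturated}.
\end{equation}

\begin{lem}
\label{lem:minkowski}
If $U$ is monotypic and $P(b)$, $P(b')$ are $U$-polyhedra with tight offsets, then $P(b)+P(b')=P(b+b')$.
\end{lem}

\begin{proof}
The minimum of $u\in U$ on the sum is $b_u+b'_u$. It therefore suffices to show that each inner facet normal $v$ of the sum is a positive multiple of an element of $U$. Let $x+x'$ be in the relative interior of this facet, with $x\in P(b)$ and $x'\in P(b')$, and let $I,J\subseteq U$ be the constraints active at $x$ and at $x'$. A form is minimised on the sum at $x+x'$ if and only if it is minimised at $x$ and at $x'$ on the summands. Thus $\pos I\cap\pos J=\R_+v$.

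Choose minimal sets $I'\subseteq I$ and $J'\subseteq J$ whose positive hulls contain $v$. Each is linearly independent and represents $v$ with positive coefficients. Then $\spn I'\cap\spn J'=\R v$, since a small perturbation of $v$ within this intersection stays in both cones. If $I'$ and $J'$ share an element, it lies in $\R_+v$. Otherwise $I'\cup J'$ carries a single linear relation up to scale, and this relation has full support. It is then a circuit with Radon vector $v$, and monotypy applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Translations and both operations act block by block on a product, so the three kinds can be treated separately. The normal case is standard. Translation invariance and the formulas for $\odot$ are immediate, and Lemma~\ref{lem:minkowski} gives the formula for $\boxplus$ in a polytope family.

Consider a network family. The functions \eqref{eq:network} vanish at infinity because every vertex of $G$ lies on a directed path from $\src$ to $\snk$. The constraints active at an extreme point of $P(b)$ contain a spanning tree, and the path from $\src$ to $\snk$ in this tree is directed. Summing along it shows that the extreme point minimises $x_{\snk}$. Hence $P(b)=Q(b)+C$, where $Q(b)$ is the face on which $x_{\snk}=\tau(b)$ and $C=P(0)$ is the common recession cone. By \eqref{eq:saturated} and Lemma~\ref{lem:minkowski},
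$$
P(b+b')=P(b)+P(b')=P(b)+Q(b')\qquad\text{and}\qquad\tau(b+b')=\tau(b)+\tau(b').
$$
Suppose that $\lambda\le\lambda'$. If $z=x+x'$ with $x\in P(b)$ and $x'\in P(b')$, then
$$
\lambda\big(x_{\snk}-\tau(b)\big)+\lambda'\big(x'_{\snk}-\tau(b')\big)\ge\lambda\big(z_{\snk}-\tau(b+b')\big),
$$
with equality when $x'\in Q(b')$. This proves the formula for $\boxplus$.

Finally, the means, covariances, tight offsets and rates range over a semi-algebraic, hence $\sigma$-compact, set. They are determined by the possibility function, which depends on them continuously in $L^1_{\mathrm{loc}}$ by dominated convergence.
\end{proof}

\section{Additional results and proofs for Section~\ref{sec:classification}}

Let $\cF$ be an exact family whose members are either all log-concave or all continuous, and let $m$ be as in Definition~\ref{def:exact}. We work with the class of \emph{costs}
$$
\cC=\{-\log f+\kappa: f\in\cF,\ \kappa\in\R\}.
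$$
Costs are lower semi-continuous and coercive, that is, they tend to $+\infty$ at infinity. Let $D_c$ be the interior of $\{c<\infty\}$. The class $\cC$ is closed under translations, under $c\ic c'=\inf_y[c(\cdot-y)+c'(y)]$, and under $c+c'$ whenever $D_c\cap D_{c'}\ne\emptyset$.

\subsection{Consequences of finite dimension}

\begin{lem}
\label{lem:dim}
Let $c_1,\dots,c_N\in\cC$ and $v_1,\dots,v_N\in\R^d$, and let $O\subseteq\R^N$ be non-empty and open. Suppose that, for each $t\in O$, the cost $\sum_ic_i(\cdot+t_iv_i)$ is finite on a non-empty open set, and let $f_t\in\cF$ be the corresponding possibility function. If $t\mapsto f_t\in L^1_{\mathrm{loc}}$ is injective on $O$, then $N\le m$.
\end{lem}

\begin{proof}
A product of translates of bounded functions depends continuously on the translations in $L^1_{\mathrm{loc}}$. The normalising constant of $f_t$ is also continuous. In the continuous case this follows from uniform continuity, and in the log-concave case from the fact that $t\mapsto\min_x\sum_ic_i(x+t_iv_i)$ is finite and convex near each point of $O$. So $t\mapsto f_t$ is continuous.

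Write $\Lambda$ as a countable union of compact sets $\Lambda_j$, each of which is mapped homeomorphically onto a compact subset of $L^1_{\mathrm{loc}}$. By Baire's theorem, one of these subsets contains $f_t$ for all $t$ in some open ball. This gives a continuous injection of the ball into $\R^m$, and $N\le m$ by invariance of domain.
\end{proof}

\begin{lem}
\label{lem:span}
Let $B$ be an open ball and let $\cC_B=\{c\in\cC:\overline B\subset D_c\}$. There are monic polynomials $\chi_1,\dots,\chi_d$ of degree at most $m+1$ such that, in the sense of distributions,
$$
\chi_i(\partial_i)\,\partial_ic=0\quad\text{on }B,\qquad c\in\cC_B,\quad i=1,\dots,d.
$$
\end{lem}

\begin{proof}
Let $W_B$ be the space of distributions on $B$ spanned by the constants and the directional derivatives $\partial_vc$, $c\in\cC_B$. Suppose that $\partial_{v_1}c_1,\dots,\partial_{v_N}c_N$ are linearly independent modulo constants. There are then test functions $\phi_1,\dots,\phi_N$ on $B$, with zero integral, such that the matrix $(\langle\partial_{v_i}c_i,\phi_j\rangle)_{i,j}$ is invertible. It is the Jacobian at $0$ of the smooth map
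$$
t\mapsto\Big(\Big\langle\sum_ic_i(\cdot+t_iv_i),\phi_j\Big\rangle\Big)_{j}=\big(\langle-\log f_t,\phi_j\rangle\big)_j.
$$
So $t\mapsto f_t$ is injective near $0$, and Lemma~\ref{lem:dim} gives $\dim W_B\le m+1$. Small translates of a member of $\cC_B$ are in $\cC_B$, so taking limits of difference quotients shows that $\partial_iW_B\subseteq W_B$. Take for $\chi_i$ the characteristic polynomial of $\partial_i$ on $W_B$.
\end{proof}

\subsection{Results on matroids}

We follow the terminology of \citet{Oxl11}. A matroid is connected if any two of its elements lie in a common circuit. The spans of the connected components of a finite set of non-zero vectors form a direct sum. Write $M^*$ for the dual of $M$ and $\beta(M)$ for Crapo's invariant. We use four published results.
\begin{enumerate}[label=M.\arabic*,nosep]
\item \label{M1} If $M$ is connected and has at least two elements, then $\beta(M)=\beta(M^*)\ge1$ \citep{Cra67}.
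\item \label{M2} Let $\ell_0,\dots,\ell_n$ be non-zero forms spanning the dual of a real vector space, with matroid $M$. The complement of the hyperplanes $\{\ell_i=0\}$ in the affine space $\{\ell_0=1\}$ has exactly $\beta(M)$ bounded components \citep{Zas75,GZ83}.
\item \label{M3} If $M$ has at least two elements and $\beta(M)=1$ then, for any element $a$, $M$ is the cycle matroid of a series-parallel network together with one extra edge $a$ joining $\src$ and $\snk$ \citep{Bry71,Duf65}.
\item \label{M4} Two real representations of the cycle matroid of a graph differ by a linear isomorphism between their spans and by non-zero scalings of the individual vectors \citep{BL76}.
\end{enumerate}

\subsection{Proofs of the results in Section~\ref{sec:classification}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs are now convex. For positive integers $k$ and $n$, the class $\cC$ therefore contains, along with $c$, both $kc$ and $nc(\cdot/n)$, the latter being the $n$-fold infimal convolution of $c$. Steps 1--3 show that costs are quadratic on polyhedra. Step 4 separates the normal block, and Steps 5 and 6 identify the remaining blocks.

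\medskip\noindent\textbf{Step 1: the domains are polyhedra.}
Let $U$ be the set of inner unit normals to the sets $\overline{D_c}$, $c\in\cC$, at boundary points where the supporting hyperplane is unique. We show that $|U|\le m$.

Let $u_1,\dots,u_N\in U$ be distinct, with $u_i$ arising from a cost $c_i$ at a point $p_i$. As $n\to\infty$, the open sets $n(D_{c_i}-p_i)$ increase to $\{x:u_i\cdot x>0\}$. Choose $\epsilon>0$ with $(1+\epsilon)u_i\cdot u_j<1$ for $i\ne j$. By compactness there is an $n$ such that, for all $t\in[1,1+\epsilon]^N$ and all $i$, the set
$$
D_i(t)=n(D_{c_i}-p_i)-t_iu_i\subseteq\{x:u_i\cdot x>-t_i\}
$$
contains $0$ and all the points $-t_ju_j$, $j\ne i$. The domain of the cost
$$
x\mapsto\sum_in\,c_i\big(p_i+(x+t_iu_i)/n\big)
$$
has interior $D(t)=\bigcap_iD_i(t)$. Since $-t_ju_j$ is on the boundary of $D_j(t)$, the set $D(t)$ contains the segment $[0,-t_ju_j)$. Hence $\inf_{x\in D(t)}u_j\cdot x=-t_j$, so $D(t)$ determines $t$, and Lemma~\ref{lem:dim} gives $N\le m$.

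A closed convex set with non-empty interior is the intersection of its supporting half-spaces at such boundary points \citep[Theorem~18.8]{Roc70}. Each $P_c=\overline{D_c}$ is thus a polyhedron, possibly $\R^d$, and $U$ is the finite set of all their inner facet normals.

\medskip\noindent\textbf{Step 2: the costs are polynomial on their domains.}
Apply Lemma~\ref{lem:span} with $B$ the unit ball to the costs $nc(p+\cdot/n)$, $p\in D_c$. On any relatively compact open subset of $D_c$, this gives $\chi_i(\partial_i/n)\partial_ic=0$ for all large $n$. The left-hand side is a polynomial in $1/n$, so its leading coefficient vanishes, and $\partial_i^{m+2}c=0$ on $D_c$ for every $i$. Hence $c$ agrees on $D_c$ with an element $\pi_c$ of the finite-dimensional space $\Pi$ of polynomials of degree at most $m+1$ in each variable. Being convex and lower semi-continuous, $c$ equals $\pi_c$ on $P_c$ and $+\infty$ elsewhere.

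We now enlarge $\cC$ by including all the functions $\alpha c(\cdot/\alpha')$ with $\alpha,\alpha'$ positive rationals. These rescalings commute with $+$ and $\ic$. Any two rescaled costs are brought into the original class by a common rescaling, because that class contains $kn\,c(\cdot/n)$. The enlarged class therefore has the same closure properties, and its members are still elements of $\Pi$ restricted to polyhedra with facet normals in $U$. Condition~\ref{it:dim} is not used again.

\medskip\noindent\textbf{Step 3: the degree is at most two.}
Let $g,c\in\cC$ and let $O$ be a ball that is relatively compact in $D_g$. We first show that
\begin{equation}
\label{eq:tool}
\text{if $c^*\circ\nabla g$ is finite on $O$, then it agrees on $O$ with an element of $\Pi$.}
\end{equation}
For rational $t>0$ put $g_t=g\ic tc(\cdot/t)\in\cC$. For $x\in O$,
$$
\frac{g(x)-g_t(x)}t=\sup_{y\in P_c}\Big[\frac{g(x)-g(x-ty)}t-c(y)\Big].
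$$
As $t$ decreases to $0$, the inner quotient increases to $\nabla g(x)\cdot y$ by convexity, so the supremum increases to $c^*(\nabla g(x))$. For small $t$ the left-hand side is finite on $O$ and is therefore the restriction of an element of $\Pi$. A finite-dimensional space of functions is closed under finite point-wise limits, which proves \eqref{eq:tool}.

Fix $c\in\cC$. Let $V$ be the common kernel of the Hessians $\nabla^2\pi_c(x)$, $x\in D_c$, and let $L=V^\perp$. We may assume that $L\ne\{0\}$. The space $V$ is already the common kernel at finitely many points $z_j\in D_c$. Replacing $c$ by $\sum_jc(\cdot+z_j)$ does not change the degree, so we may also assume that $0\in D_c$ and that
\begin{equation}
\label{eq:rho}
\pi_c(x+v)=\rho(x)+a\cdot v,\qquad x\in L,\ v\in V,
\end{equation}
where $a\in V$ and the Hessian $A(x)=\nabla^2\rho(x)$ is positive definite on $L$ at $x=0$.

We claim that $\det A$ is constant. Put $H(\xi)=c^*(\xi+a)$ for $\xi\in L$. For $x\in L$ near $0$ we have $H(\nabla\rho(x))=x\cdot\nabla\rho(x)-\rho(x)$. By the inverse function theorem, $H$ is smooth near $\nabla\rho(0)$ and $\nabla^2H(\nabla\rho(x))=A(x)^{-1}$. Let $O$ be a small ball centred at $0$. For $z\in O\cap L$ and rational $s\in(0,1)$, apply \eqref{eq:tool} to
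$$
g=(1-s)c+sn\,c(z+\cdot/n).
$$
The gradient of $g$ is a convex combination of gradients of $c$, so $c^*\circ\nabla g$ is finite on $O$. Letting $n\to\infty$ and writing $\xi=\nabla\rho(z)$, we find that
$$
x\mapsto H\big((1-s)\nabla\rho(x)+s\xi\big)
$$
agrees on $O\cap L$ with an element of $\Pi$. So does its second derivative in $s$ at $0$, which is a limit of difference quotients and equals
$$
\big(\xi-\nabla\rho(x)\big)^{\top}A(x)^{-1}\big(\xi-\nabla\rho(x)\big).
$$
The vector $\xi$ ranges over an open subset of $L$. Taking second differences in $\xi$ shows that the entries of $A(x)^{-1}$ are polynomials in $x$. The polynomial $\det A$ thus has a polynomial reciprocal, which proves the claim.

The cost $c+4c(\cdot/2)$ also has the form \eqref{eq:rho}, with Hessian $A(x)+A(x/2)$, so the claim applies to it too. Therefore
$$
\det\frac{A(x)+A(x/2)}2=\det A(0)=\det A(x)=\det A(x/2).
$$
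Strict concavity of $\log\det$ gives $A(x)=A(x/2)$ near $0$, and iterating gives $A(x)=A(0)$. Hence $\pi_c$ has degree at most $2$.

\medskip\noindent\textbf{Step 4: the normal block splits off.}
Fix $c\in\cC$. Let $A$ now be the constant Hessian of $\pi_c$ on $\R^d$, and let $E$ be the lineality space of $P_c$. By coercivity $A$ is positive definite on $E$. With $Y=\{y:Ay\perp E\}$ we get $\R^d=E\oplus Y$ and
$$
c(e+y)=q(e)+\bar c(y),
$$
where $q$ is a quadratic with positive definite Hessian and $\bar c$ is quadratic on the pointed polyhedron $P_c\cap Y$. We claim that
\begin{equation}
\label{eq:edges}
\text{$\bar c$ is constant on each bounded edge and affine on each unbounded edge.}
\end{equation}

After a translation in $Y$, write the edge as $\{sw:s\in J\}$ with $J=[0,\ell]$ or $J=[0,\infty)$. Up to a constant, $g(s)=\bar c(sw)$ is the restriction to $J$ of $\varpi(s)=\kappa s^2+\gamma s$, with $\kappa\ge0$. Suppose that \eqref{eq:edges} fails for this edge. If $\gamma=0$ then $\kappa>0$, and replacing $c$ by $c+c(\cdot+hw)$ for a small $h>0$ gives another counterexample with $\gamma\ne0$. So assume that $\gamma\ne0$.

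For an integer $k\ge2$ we have $c\ic kc=(q\ic kq)+(\bar c\ic k\bar c)$. Since an edge is an exposed face, the restriction of $\bar c\ic k\bar c$ to $\R w$ is $g\ic kg$, which is therefore a polynomial on $2J$. For small $z>0$, the derivative of $s\mapsto g(z-s)+kg(s)$ on $[0,z]$ has the sign of $\gamma$, so the minimum is at an endpoint. It follows that, near $0$ and hence on all of $2J$,
$$
g\ic kg=\varpi\quad\text{if }\gamma>0,\qquad g\ic kg=k\varpi\quad\text{if }\gamma<0.
$$
If $J=[0,\ell]$, then $(g\ic kg)(2\ell)=(1+k)\varpi(\ell)$. Varying $k$ gives $\varpi(\ell)=\varpi(2\ell)=0$ in both cases, so $\varpi=0$, a contradiction. If $J=[0,\infty)$, then $\kappa>0$ and $(g\ic2g)(s)\sim\frac23\kappa s^2$ as $s\to\infty$, which is again a contradiction. This proves \eqref{eq:edges}.

The edge directions span $Y$ and $A$ is positive semi-definite, so \eqref{eq:edges} gives $\ker A=Y$. Let $c'$ be another cost, with spaces $E'$ and $Y'$, translated so that $c+c'\in\cC$. The spaces of $c+c'$ are $E\cap E'$ and $Y\cap Y'$. They must be complementary, so $E=E'$ and $Y=Y'$.

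The decomposition $\R^d=E\oplus Y$ is thus common to all costs, and the block on $E$ is normal. The elements of $U$ vanish on $E$ and span the dual of $Y$. Splitting $U$ into its connected components gives a further decomposition of $Y$ in which every domain is a product. The costs are affine on their domains in $Y$, so they split accordingly. Each block inherits the closure properties and \eqref{eq:edges}.

It remains to treat one such block. We therefore assume from now on that $U$ is connected and spans the dual space, that each $P_c$ is pointed, and that $\pi_c$ is affine with a linear part $a_c$ that vanishes along the bounded edges of $P_c$.

\medskip\noindent\textbf{Step 5: constraints on the normals and the slopes.}
Let $Q=\{x:u(x)\ge b_u,\ u\in I\}$ with $\emptyset\ne I\subseteq U$, and let $B$ be an open ball meeting the interior of $Q$. Then
\begin{equation}
\label{eq:local}
P_c\cap B=Q\cap B\quad\text{for some }c\in\cC.
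\end{equation}
Indeed, for each $u\in I$, take a cost whose domain has a facet with normal $u$. Dilate it about a relative interior point of this facet and translate it, so that its domain agrees in $B$ with $\{u\ge b_u\}$. The sum of these costs satisfies \eqref{eq:local}.

\emph{(a) The set $U$ is monotypic.} Let $Z^+\cup Z^-$ be a circuit with Radon vector $v$. Each of $Z^+$ and $Z^-$ is linearly independent, so \eqref{eq:local} provides domains $P^\pm$ that agree near $0$ with the cones $\{u\ge0,\ u\in Z^\pm\}$. The set $P^++P^-$ is the domain of a cost, and the forms minimised on it at $0$ make up $\pos Z^+\cap\pos Z^-=\R_+v$. So $v$ is one of its inner facet normals.

Call a hyperplane of the dual space \emph{splitting} if it is spanned by elements of $U$ and has elements of $U$ strictly on both sides.

\emph{(b) Every $a_c$ lies in every splitting hyperplane.} Let $I\subseteq U$ be a basis of the hyperplane $w^\perp$, and let $u,u'\in U$ satisfy $u(w)>0>u'(w)$. The polyhedron defined by $v\ge0$ for $v\in I$, $u\ge-1$ and $u'\ge-1$ has non-empty interior and a bounded edge parallel to $w$. By \eqref{eq:local}, applied with a ball containing this edge, the domain of some $c_0\in\cC$ has the same edge, so $a_{c_0}(w)=0$. For $c\in\cC$, $p\in D_c$ and large $n$, the domain of $c_0+nc(p+\cdot/n)$ still has this edge. The linear part of this cost is $a_{c_0}+a_c$, so $a_c(w)=0$.

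\emph{(c) Every $P_c$ is a $U$-polyhedron, and $a_c$ is interior to $\pos U$.} Let $U_c$ be the set of facet normals of $P_c$. By coercivity, $a_c$ is positive on the non-zero recession directions of $P_c$, which means that it is interior to $\pos U_c$. A facet hyperplane of $\pos U_c$ is spanned by elements of $U$ and misses $a_c$, so by (b) it is not splitting. Hence $\pos U_c=\pos U$, and every $u\in U$ is bounded below on $P_c$.

If all the $a_c$ vanish, then $\pos U$ is the whole dual space by (c), and the block lies in a polytope family by (a). Assume from now on that some $a_c$ is non-zero.

\medskip\noindent\textbf{Step 6: the network.}
Let $K$ be the intersection of $\pos U$ with all the splitting hyperplanes. It contains every $a_c$. We have
\begin{equation}
\label{eq:bases}
K\subseteq\pos I\quad\text{for every basis }I\subseteq U.
\end{equation}
To see this, consider the coordinate along $u\in I$. If $\spn(I\setminus\{u\})$ is splitting, this coordinate vanishes on $K$. Otherwise it is non-negative on $U$, and hence on $\pos U$.

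Let $a\in K$ be non-zero, and let $M$ be the matroid of $U$ with $a$ adjoined as an extra element. It is connected, since $U$ is connected and spans $a$. A circuit through $a$ expresses $a$ in terms of an independent subset of $U$ with non-zero coefficients, and these are positive by \eqref{eq:bases}. Every $u\in U$ belongs to such a circuit. Averaging shows that $a$ is a strictly positive combination of all the elements of $U$, so $a$ is interior to $\pos U$.

It follows that $K$ is a ray. Indeed, suppose that $a,a'\in K$ are linearly independent. By \eqref{eq:bases} there is a largest $t$ with $a-ta'\in K$. This vector is non-zero, hence interior to $\pos U$, so $t$ could be increased. Moreover, no $a_c$ vanishes. Otherwise (c) would make $\pos U$ the whole dual space and $K$ a subspace. All the $a_c$ are therefore positive multiples of one form $a$.

Now consider the vector space
$$
\Big\{(y,y_0)\in\R^U\times\R:\sum_{u\in U}y_uu=y_0a\Big\}.
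$$
Its coordinate forms span its dual and represent $M^*$, and none of them is zero because $M$ is connected. In the slice $\{y_0=1\}$, a vertex of the arrangement of the hyperplanes $\{y_u=0\}$ is a point determined by its vanishing coordinates. Its support is thus linearly independent in $U$, and $y\ge0$ by \eqref{eq:bases}. The closure of a bounded region is a convex hull of such vertices, so the only possible bounded region is $\{y_u>0\text{ for all }u\}$. By \ref{M1} and \ref{M2}, $\beta(M)=1$.

By \ref{M3} and \ref{M4}, there are a series-parallel network $G$ with edge set $U$ and linear coordinates on the block, indexed by the vertices of $G$ with $x_{\src}=0$, in which
$$
a=x_{\snk}\qquad\text{and}\qquad u=\gamma_u(x_j-x_i)\quad\text{for the edge }u=(i\to j),
$$
with $\gamma_u\ne0$. Each edge lies on a directed path from $\src$ to $\snk$, along which $a=\sum_u\gamma_u^{-1}u$. Hence $\gamma_u>0$ by \eqref{eq:bases}. No two elements of $U$ are positively proportional, so $G$ has no multiple edges, and $G$ is saturated by (a) and \eqref{eq:saturated}. Together with (c), this shows that the block lies in the network family of $G$.
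\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
By Lemma~\ref{lem:span}, a cost $c$ locally satisfies a linear differential equation with constant coefficients in each variable. On each component of the open set $\{c<\infty\}$, it therefore agrees with an exponential polynomial, that is, a finite sum of terms $p(x)e^{\zeta\cdot x}$ with $p$ a polynomial and $\zeta\in\mathbb C^d$. By continuity of $e^{-c}$, the cost would tend to $+\infty$ at any boundary point of the component, so there is no such point and $c$ is finite everywhere. Applying the lemma with one fixed ball now shows that $W=\spn\cC$ is a finite-dimensional space of exponential polynomials. It is invariant under translations, and hence under differentiation.

We first construct a cost with a unique and non-degenerate minimiser. Choose costs $c_1,\dots,c_r\ge1$ spanning $W$. The map $(c_1,\dots,c_r)$ is an injective immersion. Otherwise, by translation invariance, the costs would be periodic or constant in some direction, contradicting coercivity. Let $x_0$ minimise $\prod_ic_i$ and put $s_i=c_i/c_i(x_0)$. Since $\sum_i\log s_i\ge0$,
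$$
\sum_i(s_i-1)\ge\sum_i(s_i-1-\log s_i).
$$
The right-hand side is positive away from $x_0$ and is at least $\epsilon|x-x_0|^2$ near $x_0$, for some $\epsilon>0$. So $\sum_ic_i/c_i(x_0)$ has a unique minimiser, with positive definite Hessian. This persists under small changes of the coefficients, because the minimisers then remain in a small ball on which the function is strictly convex. Taking rational coefficients and clearing denominators gives a cost $c_0\in\cC$ with the same property. After an affine change of coordinates, its minimiser is $0$, with $c_0(0)=0$ and $\nabla^2c_0(0)=I$.

Let $c\in\cC$ and $x\in\R^d$. As the integer $k$ tends to infinity, the minimisers of $y\mapsto c(x-y)+kc_0(y)$ tend to $0$, and they are $O(1/k)$ by the first-order condition. Substituting $y=z/k$ gives
$$
k\big(c-c\ic kc_0\big)(x)\longrightarrow\max_z\Big[\nabla c(x)\cdot z-\frac12|z|^2\Big]=\frac12|\nabla c(x)|^2.
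$$
Hence $|\nabla c|^2\in W$. As $\cC$ is closed under addition, polarisation shows that $W$ and its complexification $W_{\mathbb C}$ are closed under the bilinear map $(w,w')\mapsto\nabla w\cdot\nabla w'$.

The conclusion follows the idea of the degree bound of \citet{Oco81} for estimation algebras. Suppose that a frequency $\zeta\ne0$ occurs in $W$. Invariance under differentiation and conjugation puts $e^{\zeta\cdot x}$ and $e^{\bar\zeta\cdot x}$ in $W_{\mathbb C}$, so this space contains $|\zeta|^2e^{2\operatorname{Re}\zeta\cdot x}$. We may thus assume that $\zeta$ is real or purely imaginary. Then $\zeta\cdot\zeta\ne0$, so $2\zeta,4\zeta,\dots$ all occur, contradicting finite dimension. Therefore $W$ consists of polynomials. If $w\in W$ has the maximal degree $n$, then $|\nabla w|^2\in W$ has degree $2n-2$, so $n\le2$. A coercive quadratic has a positive definite Hessian, so every member of $\cF$ is normal.
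\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamics}]
Suppose that such a family exists. In Step 4 of the proof of Theorem~\ref{thm:main}, $E$ is the lineality space of every domain and $Y$ is the kernel of every Hessian. Both are therefore invariant under $F$, and $Y\ne\{0\}$ because the family has a non-normal member. The map $u\mapsto u\circ F^{-1}$ permutes the finitely many rays generated by $U$, and these span the dual of $Y$. Some positive power of $F|_Y$ is thus diagonalisable with positive eigenvalues. Hence $F|_Y$ is diagonalisable over $\mathbb C$, and its eigenvalues have arguments in $\pi\mathbb Q$. Since $\R^d=E\oplus Y$, its Jordan blocks are Jordan blocks of $F$.

Conversely, a block as in the statement, together with its conjugate if it is not real, gives an invariant line or plane $Y$ with an invariant complement $E$. On $Y$, the map $F$ is a positive multiple of a map of finite order. There is therefore a finite set $U$ of forms that positively spans the dual of $Y$ and whose rays are permuted by $F$. This set is monotypic because $\dim Y\le2$. The product of its polytope family with the normal family on $E$ is $F$-invariant, and it is exact by Proposition~\ref{prop:exact}.
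\end{proof}

\end{document}
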